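# ON THE ERROR IN TREATING SCALED MULTINOMIAL VARIABLES AS INDEPENDENT

Claude

*Autonomous unpublished manuscript*

Suppose $k$ balls fall independently into boxes with probabilities $1>p_1\ge p_2\ge\cdots$, and box $j$ receives $N_j$ of them. Apply a nondecreasing affine map to each count, and take the maximum over finitely many boxes. For smooth scalings and under growth conditions, Freedman showed that this maximum has the limit law predicted by independence. This paper determines the largest error that the prediction can make over all scalings, up to absolute constants, for every $k$ and $p$. With independent binomial counts and Kolmogorov distance, the error has order

$$\frac{GH}{k(1-p_1)},\qquad G=E\max_j(N_j-kp_j)^+,\quad H=E\max_{j\ge2}(N_j-kp_j)^+ .$$

If $G\to\infty$ and $kp_1/G^2\to0$, it is asymptotic to $2e^{-2}G^2/k$. With independent Poisson counts and $p_1\le1/2$, the largest total variation error for the location and size of the maximum has order $G^2/k$. As an application, two of Freedman's growth conditions are removed.

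## 1. Introduction

Freedman's limit theorem [12] rests on two approximations: scaled multinomial variables are nearly normal, and they are nearly independent. The question here is how accurate the second one is. The results are stated in this section, and §2 collects some estimates. Upper bounds are proved in §§3–4, and matching examples are built in §5. The sharp constant is found in §6, and §7 returns to Freedman's theorem.

Number the boxes so that $1>p_1\ge p_2\ge\cdots$, discarding those of probability zero. There may be infinitely many. Let $N=(N_j)$ be the counts after $k\ge1$ balls, and put

$$\mu_j=kp_j,\qquad \xi_j=N_j-\mu_j,\qquad \kappa=k(1-p_1).$$

A *scaling* consists of a finite nonempty set $J$ of boxes and constants $\alpha_j\ge0$ and $\beta_j$. It defines

$$V_j=\alpha_j\,\xi_j/\sqrt{\mu_j}+\beta_j,\qquad M=\max_{j\in J}V_j. \tag{1.1}$$

Let $L$ be the least index attaining the maximum. Replacing the $N_j$ by independent binomial $(k,p_j)$ variables turns $M$ into $M^B$. Replacing them by independent Poisson variables $Y_j$ with means $\mu_j$ turns $(L,M)$ into $(L^P,M^P)$. With suprema over all scalings and all real $y$, define

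$$\begin{aligned}
\Delta&=\sup|P(M\le y)-P(M^B\le y)|,\\
\Delta_P&=\sup|P(M\le y)-P(M^P\le y)|,\\
\Delta_{TV}&=\sup d_{TV}\big((L,M),(L^P,M^P)\big).
\end{aligned}\tag{1.2}$$

Here $d_{TV}$ is the total variation distance between the laws. These errors are governed by the unscaled maximum deviation, a statistic studied by Diaconis and Freedman [8]. Put

$$G=E\max_j\xi_j^+,\qquad H=E\max_{j\ge2}\xi_j^+,\qquad \Gamma=E\max_j(Y_j-\mu_j)^+. \tag{1.3}$$

Throughout, $c$ and $C$ are positive absolute constants which may change from line to line. The notation $x\approx y$ means $x/y\to1$.

**Theorem 1.4.** *For every $k$ and $p$,*
$$c\,GH/\kappa\le\Delta\le C\,GH/\kappa .$$

**Theorem 1.5.** *For every $k$ and $p$,*
$$c\,\Gamma^2/k\le\Delta_P\le\Delta_{TV}\le C\,\Gamma^2/k .$$
*If $p_1\le1/2$, then $\Gamma$ may be replaced by $G$.*

**Theorem 1.6.** *Let $k$ and $p$ vary so that $G\to\infty$ and $kp_1/G^2\to0$. Then*
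$$\Delta\approx 2e^{-2}G^2/k .$$

**Corollary 1.7.** *Along any sequence of multinomial distributions:*

(a) *$\Delta\to0$ if and only if $\min\{\kappa,\ \kappa^{-1}+p_2/(1-p_1)\}\to0$;*

(b) *$\Delta_{TV}\to0$ if and only if $k\to\infty$ and $p_1\to0$.*

To illustrate, take $d$ equally likely boxes, with $d\to\infty$. Theorem 1.6 gives

$$\Delta\approx\frac{4\log d}{e^2d}\ \text{ if }\ \frac{k}{d\log d}\to\infty,\qquad
\Delta\approx\frac{2}{e^2d}\Big(\frac{\log d}{\log\log d}\Big)^2\ \text{ if }\ k=d. \tag{1.8}$$

When $k/d\gg(\log d)^3$, Freedman's own scalings attain the first value (Corollary 7.2). For unequal probabilities, Blanchard and Voráček [3] give the order of the expected maximum deviation of independent binomials explicitly.

It helps to restate the problem. Give box $j$ a *capacity* $x_j\in\{0,1,\ldots,\infty\}$, with only finitely many capacities finite, and say that the box *overflows* if $N_j>x_j$. Unless it is impossible whatever the counts, the event $\{M\le y\}$ says that no box overflows. Conversely, all capacities arise this way, from $V_j=N_j-x_j$ and $y=0$. Write

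$$q_j=P(N_j>x_j),\quad \lambda=\sum_jq_j,\quad Q=\prod_j(1-q_j),\quad \delta=Q-P(\text{no overflow}). \tag{1.9}$$

Mallows [15] proved that $\delta\ge0$. Thus $\Delta=\sup\delta$ measures how far his inequality can be from equality.

Here is a heuristic for the answer. A rare overflow takes about $G$ extra balls away from the other boxes. Each missing ball lowers the chance of another overflow by a fraction of about $G/k$. So a pair of overflows is less likely than independence predicts, by a fraction $G^2/k$. Exactly two overflows occur with chance about $\lambda^2e^{-\lambda}/2$, and the largest value of this is $2e^{-2}$.

Earlier work gives limit theorems and upper bounds. For equally likely boxes, see [13] and [4]. Freedman shows $\delta\to0$ for his scalings by conditioning on the boxes in turn, an idea also used in §4. General upper bounds in terms of the covariances of the overflow indicators follow from negative dependence; see Boutsikas and Koutras [5] and Barbour, Holst and Janson [2, Chapter 6]. Those bounds work well for moderate $\lambda$, but deteriorate as $\lambda$ grows. What is added here is a bound of the right order uniformly in the capacities, a matching lower bound for each $(k,p)$, and the constant.

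For Poisson approximation, it is known that the counts in a fixed set of boxes can be made independent at a total variation cost of order the probability of that set [9, 11]. This says nothing when the maximum runs over all the boxes. Proposition 3.1 extends that bound to every statistic whose level sets are rectangles.

## 2. The unscaled maximum

A centered binomial or Poisson variable $X$ with variance $v$ satisfies

$$EX^4\le v+3v^2,\qquad EX^+=EX^-\ge\frac{v}{2\sqrt{1+3v}} . \tag{2.1}$$

The second inequality follows from the first by Hölder's inequality.

For a set $A$ of boxes, let $p_A=\sum_Ap_j$ and $\bar p_A=\max_Ap_j$. Let the $Y_j(z)$ be independent Poisson variables with means $zp_j$, and put

$$F_A(z)=\max_{j\in A}\big(Y_j(z)-zp_j\big)^+,\qquad \Gamma_A(z)=EF_A(z).$$

Write $\Gamma_*(z)$ when $A=\{2,3,\ldots\}$. Write $F=\max_j(Y_j-\mu_j)^+$, so that $\Gamma=EF$.

**Lemma 2.2.** *Let $m=zp_A$ and $\mu=z\bar p_A$.*

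(a) *Increasing any of the Poisson means cannot decrease $\Gamma_A(z)$. The ratio $\Gamma_A(z)/z$ is nonincreasing in $z$.*

(b) *$\Gamma_A(z)\le\min(m,\sqrt m)$, and $EF_A(z)^4\le m(1+3\mu)$.*

(c) *If $m\ge1$, then $\Gamma_A(z)^2\ge c(1+\mu)$. If $m\le1$, then $\Gamma_A(z)\ge cm$.*

(d) *$\operatorname{Var}F_A(z)\le\mu+\Gamma_A(z)$.*

*Proof.* The function $\psi(y)=\max_Ay_j^+$ is convex and positively homogeneous. Increasing a mean adds an independent centered variable to its argument. Also, for $z<z'$, thinning gives $E[Y(z)\mid Y(z')]=(z/z')Y(z')$. So (a) follows from Jensen's inequality.

For (b), bound the first, second and fourth powers of the maximum by the corresponding sums.

For (c), suppose $m\ge1$. If $\mu\ge1/2$, apply (2.1) to the largest box. If $\mu<1/2$, then $F_A(z)\ge1/2$ whenever a box of $A$ is occupied, which has chance at least $1-e^{-1}$. The case $m\le1$ follows from the case $m=1$ and (a).

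For (d), it suffices to treat finite $A$. The Poisson Poincaré inequality [14, Chapter 18] says that, with unit vectors $e_j$,

$$\operatorname{Var}f(Y)\le\sum_j(EY_j)\,E[f(Y+e_j)-f(Y)]^2=E\sum_jY_j[f(Y)-f(Y-e_j)]^2 .$$

Take $f=F_A(z)$. A term of the last sum vanishes unless $j$ alone attains the maximum. In that case the difference is at most 1, and $Y_j\le\mu+f$. ∎

**Lemma 2.3.** *Drop $s\ge1$ balls, each landing in box $j\in A$ with chance $\theta p_j$, and otherwise outside $A$. Let $a(s)$ be the expectation of $\psi$ at the centered counts, and let $\bar p=\theta\bar p_A$. Then*

$$|\Gamma_A(s\theta)-a(s)|\le\frac{a(s)}{2\sqrt s}+\frac{\bar p\sqrt s}{2},\qquad a(s)\le4\Gamma_A(s\theta).$$

*If $\bar p\le1/2$, then also $\Gamma_A(s\theta)\le5a(s)$.*

*Proof.* The centered counts form a martingale in $s$, and after division by $s$ they form a reverse martingale. Hence $a(s)$ is nondecreasing and $a(s)/s$ is nonincreasing.

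Drop a Poisson number $S$ of balls, with mean $s$. Put $\omega=E(S-s)^+=E(s-S)^+\le\sqrt s/2$. The two monotonicity properties give $|Ea(S)-a(s)|\le\omega\,a(s)/s$. Changing the centering from $S\theta p_j$ to $s\theta p_j$ gives $|\Gamma_A(s\theta)-Ea(S)|\le\bar p\,\omega$. This proves the first claim.

Jensen's inequality for the largest box, given $S$, shows that $\bar p\,\omega\le\Gamma_A(s\theta)$. So $a(s)/2\le Ea(S)\le2\Gamma_A(s\theta)$, which is the second claim.

If $\bar p\le1/2$, then (2.1) gives $a(s)\ge\bar p\sqrt s/6$. Substitute this in the first claim. ∎

Since $p_2\le1/2$, the lemma and the trivial moment bounds give

$$H/4\le\Gamma_*(k)\le5H,\qquad H\le G\le\min\{4\Gamma,\ 2\kappa,\ \sqrt{2\kappa},\ \sqrt k\}. \tag{2.4}$$

If $p_1\le1/2$, then also $\Gamma\le5G$.

*Note.* Corollary 1.7 follows from Theorems 1.4 and 1.5 by these estimates. Indeed,
$$c(k^{-1}+p_1)\le\Gamma^2/k\le(k^{-1}+3p_1)^{1/2}.$$
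If $\kappa\le1$, then $GH/\kappa$ has order $\kappa$. If $\kappa>1$ and $\zeta=\kappa^{-1}+p_2/(1-p_1)$, then $c\zeta\le H^2/\kappa\le GH/\kappa\le H\sqrt{2/\kappa}\le C\zeta^{1/4}$.

Two standard facts will be needed. First, for convex $f$,

$$Ef(N_j)\le Ef(Y_j). \tag{2.5}$$

For one trial, this holds because $f$ lies above its chord through 0 and 1 at all nonnegative integers. The general case follows by replacing one trial at a time.

Second, call a nonnegative integer variable $X$ *ultra log-concave* if the sequence $i!\,P(X=i)$ is log-concave and its support is an interval. Walkup [16] proved that sums of independent ultra log-concave variables are ultra log-concave. A *rectangle* is a nonempty set of count vectors obtained by restricting finitely many counts to intervals. From now on, $S=\sum_jY_j$.

**Lemma 2.6.** *Let $\mathcal R$ be a rectangle. Given $Y\in\mathcal R$, the total $S$ is ultra log-concave. The chance $u(s)$ that the counts from $s$ balls lie in $\mathcal R$ is log-concave in $s$.*

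*Proof.* Conditionally, $S$ is a finite sum of independent Poisson variables, each restricted to an interval. Apply Walkup's theorem. For the second claim, $s!\,P(S=s\mid Y\in\mathcal R)$ is proportional to $k^su(s)$. ∎

## 3. The Poisson case

The next result bounds the error of Poisson approximation by the fraction of the variance of $S$ which a statistic explains.

**Proposition 3.1.** *Let $T$ be a function of finitely many counts whose level sets are rectangles. Then*
$$d_{TV}\big(T(N),T(Y)\big)\le\frac{15}{k}\operatorname{Var}E\{S\mid T(Y)\}.$$

Write $\pi_m$ for the Poisson law with mean $m$.

**Lemma 3.2.** *Let $X$ be ultra log-concave, with mean $m$ and variance $v$. Then $v\le m$, and*
$$1-\frac{P(X=k)}{\pi_k(k)}\le\frac{9(m-k)^2+6(m-v)}{k}.$$

*Proof.* Assume $m>0$, the other case being trivial. The first step is a known bound (see Daly, Lefèvre and Utev [7]):

$$d_{TV}(X,\pi_m)\le(m-v)/m. \tag{3.3}$$

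Here is the argument. Define $X^\circ$ by $P(X^\circ=i)=(i+1)P(X=i+1)/m$. Its likelihood ratio to $X$ is nonincreasing, so the two can be coupled with $X^\circ\le X$. Also $E(X-X^\circ)=(m-v)/m$, whence $v\le m$. For each set $D$, Stein's equation
$$mf(i+1)-if(i)=1_D(i)-\pi_m(D)$$
has a bounded solution with $|f(i+1)-f(i)|\le1/m$ for $i\ge1$ [2, Lemma 1.1.1]. Then $P(X\in D)-\pi_m(D)=mE[f(X+1)-f(X^\circ+1)]$, which proves (3.3).

If $|m-k|>\sqrt k/3$, the asserted bound exceeds 1. So suppose $|m-k|\le\sqrt k/3$; in particular, $m\ge2k/3$. Pinsker's inequality gives $d_{TV}(\pi_m,\pi_k)\le|m-k|/\sqrt{2k}<1/4$. Since $k$ is a median of $\pi_k$ [6], both $[0,k]$ and $[k,\infty)$ have $\pi_m$-measure at least $1/4$.

The ratio $r(i)=P(X=i)/\pi_m(i)$ is log-concave, hence unimodal. So $r\le r(k)$ throughout one of these two intervals. Applying (3.3) to that interval gives
$$1-r(k)\le4(m-v)/m\le6(m-v)/k.$$
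Finally, put $y=(m-k)/k$. Then
$$\pi_m(k)/\pi_k(k)=[e^{-y}(1+y)]^k\ge(1-y^2)^k\ge1-(m-k)^2/k.$$
Multiply this ratio by $r(k)$. ∎

*Proof of 3.1.* Write $T=T(Y)$. The law of $N$ is that of $Y$ given $S=k$. By Bayes' rule, the distance in question is
$$E\big[1-P(S=k\mid T)/\pi_k(k)\big]^+ .$$
By Lemma 2.6, Lemma 3.2 applies conditionally on $T$, with $m=E(S\mid T)$ and $v=\operatorname{Var}(S\mid T)$. Since $ES=\operatorname{Var}S=k$, both $E(m-k)^2$ and $E(m-v)$ equal $\operatorname{Var}m$. ∎

Now fix a scaling. Rank all pairs $(j,m)$, with $j\in J$ and $m\ge0$, by the value which $V_j$ takes at $N_j=m$, larger values first. Break ties in favor of smaller $j$, and then of larger $m$. For $r\le|J|$, let $T_r(N)$ list the first $r$ of the pairs $(j,N_j)$.

The statistic $T_1$ determines $(L,M)$, and $T_2$ also determines whether the maximum is unique. A value of $T_r$ fixes $r$ counts and confines the other counts in $J$ to initial intervals. So its level sets are rectangles.

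**Proposition 3.4.** *For every scaling and $1\le r\le|J|$,*
$$d_{TV}\big(T_r(N),T_r(Y)\big)\le\frac{15}{k}\,E\sum_{(j,m)\in T_r(Y)}\Big\{2\mu_j+\big((m-\mu_j)^+\big)^2\Big\}.$$

*Proof.* Let $X$ have law $\pi_\mu$. For $m\ge1$, put $h=\mu P(X=m-1\mid X<m)$. Direct summation gives
$$E(X\mid X<m)=\mu-h,\qquad E\{X(X-1)\mid X<m\}=\mu^2-\mu h-(m-1)h .$$
Let $D=m-E(X\mid X<m)=m-\mu+h$, which is positive. Then $\operatorname{Var}(X\mid X<m)=\mu-hD$. This is nonnegative, so $D^2\le\mu+D(m-\mu)^+$, and hence

$$D^2\le2\mu+\big((m-\mu)^+\big)^2. \tag{3.5}$$

Fix an integer $n$, and reveal information in stages. First observe $Y_j1\{Y_j>n\}$ for all $j\in J$. Then go through the pairs $(j,m)$ with $m\le n$ in rank order, skipping boxes whose counts are known, and ask whether $Y_j=m$. Stop after $r$ affirmative answers, or when the list is exhausted. The information collected determines $T_r(Y)$. So $\operatorname{Var}E\{S\mid T_r(Y)\}$ is at most the sum of the variances of the increments of the martingale formed by the conditional expectations of $S$.

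The first increment has variance $\sum_J\operatorname{Var}E(Y_j\mid Y_j1\{Y_j>n\})$, which tends to 0 as $n\to\infty$.

At each later stage the counts are conditionally independent. When the question $(j,m)$ is asked, $Y_j$ is conditioned exactly on $Y_j\le m$. If $m=0$, the increment vanishes. Otherwise the two answers lead to conditional means differing by $D$, computed with $\mu=\mu_j$. If an affirmative answer has conditional chance $q$, the increment has conditional variance $q(1-q)D^2\le qD^2$.

Thus the later stages contribute at most the expected sum of the right side of (3.5) over the affirmative answers. Once $n\ge\max_JY_j$, these answers are exactly the pairs in $T_r(Y)$. Let $n\to\infty$, using dominated convergence, and apply Proposition 3.1. ∎

Take $r=1$. By Lemma 2.2(c) and (d),
$$\Delta_{TV}\le15(2\mu_1+EF^2)/k\le15(3\mu_1+\Gamma+\Gamma^2)/k\le C\Gamma^2/k .$$
This is the upper bound in Theorem 1.5. The inequality $\Delta_P\le\Delta_{TV}$ is immediate.

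## 4. The binomial case

The first task is to measure the effect of one ball.

**Lemma 4.1.** *In the setting of Lemma 2.3, suppose $\bar p<1$ and give capacities to the boxes of $A$. Let $u(s)$ be the chance of no overflow, and let $N'_j$ be the counts from $s$ balls. Put*
$$b'_j=E\{N'_j-s\theta p_j;\ N'_j>x_j\},\qquad w_j=P\{\text{no other box overflows}\mid N'_j=x_j+1\}.$$
*Then, with sums over the $j\in A$ having $x_j<s$:*

(a) $\displaystyle s[u(s-1)-u(s)]=\sum_j(x_j+1)P(N'_j=x_j+1)\,w_j=\sum_j\frac{b'_jw_j}{1-\theta p_j}$;

(b) $\displaystyle u(s)\sum_jb'_j\le s[u(s-1)-u(s)]\le\frac{a(s)}{1-\bar p}$.

*Proof.* The difference $u(s-1)-u(s)$ is the chance that ball $s$ causes the first overflow. This means that some box $j$ holds $x_j+1$ balls, including the last one, and no other box overflows. Exchangeability of the balls gives the first equality in (a). The second is de Moivre's identity [10]:
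$$b'_j=(1-\theta p_j)(x_j+1)P(N'_j=x_j+1).$$

Given $N'_j=i$, the chance that no other box overflows is nondecreasing in $i$. So $w_j\ge u(s)$, which gives the lower bound in (b). For the same reason,
$$b'_jw_j\le E\{(N'_j-s\theta p_j)^+;\ j\text{ alone overflows}\}.$$
The events on the right are disjoint, so $\sum_j b'_jw_j\le a(s)$. ∎

Return to the original $k$ balls. Let $u_j(s)$ be the chance that no box $i>j$ overflows when $s$ balls are dropped with probabilities $p_i/(1-p_j)$, $i\ne j$. Define

$$Q_j=\prod_{i<j}(1-q_i),\qquad b_j=E\{\xi_j;\ N_j>x_j\},\qquad \gamma_j(m)=\operatorname{Cov}\big(1\{N_j>x_j\},1\{N_j>m\}\big). \tag{4.2}$$

Then $0\le\gamma_j(m)\le\min\{P(N_j\le m),P(N_j>m)\}$, and $\sum_{m\ge0}\gamma_j(m)=b_j$.

Let $E_j=\{N_j\le x_j\}$ and $E_{>j}=\bigcap_{i>j}E_i$. Telescoping gives
$$\delta=\sum_jQ_j\big[P(E_j)P(E_{>j})-P(E_j\cap E_{>j})\big].$$
The bracket is the covariance of $1\{N_j>x_j\}$ and $u_j(k-N_j)$. Expanding the latter into its increments,

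$$\delta=\sum_jQ_j\sum_{m=0}^{k-1}\gamma_j(m)\,\big[u_j(k-m-1)-u_j(k-m)\big]. \tag{4.3}$$

All terms are nonnegative, which recovers Mallows' inequality. For each $j$, the brackets in (4.3) sum to at most 1.

*Proof of the upper bound in 1.4.* Suppose first that $\kappa\le1$. If $x_1\ge k$, the chance of no overflow is at least $p_1^k\ge1-\kappa$. If $x_1<k$, then $Q\le P(N_1<k)\le\kappa$. Either way, $\delta\le\kappa$. This suffices, because $G\ge H\ge c\kappa$ by (2.4) and Lemma 2.2(c).

Now let $\kappa>1$, so that $GH\ge H^2\ge c(1+\mu_2)$. If $p_2>(1-p_1)/2$, then $GH/\kappa\ge c$ and there is nothing to prove. So assume $p_2\le(1-p_1)/2$. Then $p_i/(1-p_j)\le1/2$ whenever $i>j$.

Write $s=k-m$ in (4.3). If $s<k(1-p_j)/2$, Chebyshev's inequality gives
$$\gamma_j(m)\le P\{\xi_j>k(1-p_j)/2\}\le4p_j/\kappa .$$
These terms contribute at most $4/\kappa$ in all.

For the other terms, $z=s/(1-p_j)\ge k/2$. By Lemmas 4.1(b), 2.3 and 2.2(a),
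$$u_j(s-1)-u_j(s)\le\frac{8\,\Gamma_*(z)}{z(1-p_j)}\le\frac{16\,\Gamma_*(k)}{\kappa}\le\frac{80H}{\kappa}.$$
Hence $\delta\le(4+80H\sum_jQ_jb_j)/\kappa$.

Now $b_1\le G$. For independent binomial counts, $Q_jb_j$ is the expectation of the $j$th centered count on the event that $j$ is the first box to overflow. These events are disjoint. Applying (2.5) to each coordinate in turn gives $\sum_{j\ge2}Q_jb_j\le\Gamma_*(k)\le5G$. Therefore $\delta\le(4+480GH)/\kappa\le CGH/\kappa$. ∎

## 5. The examples

The plan is to split the boxes into two groups, which compete for the balls. Within each group, the capacities are chosen to make the chance of overflow sensitive to the number of balls received.

**Lemma 5.1.** *In the setting of Lemma 4.1, suppose $\bar p\le1/2$. There are capacities for which $u(s)\ge1/28$ and $\sum_j b'_j\ge a(s)/6$.*

*Proof.* Let $\xi'_j$ be the centered counts. Each satisfies $P(\xi'_j\le0)\ge1/28$. Indeed, if its variance $v$ is at least $1/4$, then (2.1) and the Schwarz inequality give $P(\xi'_j<0)\ge v/(4+12v)$. Otherwise $EN'_j<1/2$, so $P(N'_j=0)\ge1/2$.

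Restrict attention to finitely many boxes, over which $a'=E\max_j(\xi'_j)^+$ is at least $5a(s)/6$. Let $t$ be the least nonnegative number with $\sum_jP(\xi'_j>t)\le1/2$. Then
$$a'\le t+\sum_jE(\xi'_j-t)^+ .$$
If the last sum is at least $a'/5$, let overflow mean $\xi'_j>t$. Then $u(s)\ge1/2$ and $\sum_j b'_j\ge a'/5$.

Otherwise $t\ge4a'/5>0$, and $\sum_jP(\xi'_j\ge t)\ge1/2$ by minimality. Choose a subset of the boxes over which this sum lies in $[1/4,27/28]$. A single box will do if some term exceeds $1/4$. If none does, add boxes until the sum reaches $1/4$. On the subset, let overflow mean $\xi'_j\ge t$, and give the other boxes infinite capacity. Then $u(s)\ge1/28$ and $\sum_j b'_j\ge t/4\ge a'/5$. ∎

Let $A_1$ be the set of odd-numbered boxes and $A_2$ the set of even-numbered ones. Let $U_i$ be the event that no box of $A_i$ overflows.

**Proposition 5.2.** *There is an absolute constant $K$ such that, whenever $\kappa\ge K$, some capacities satisfy*
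$$P(U_1)P(U_2)-P(U_1\cap U_2)\ge c\,GH/\kappa .$$

*Proof.* Since the $p_j$ decrease, $p_{A_1}\ge1/2$ and $(1-p_1)/2\le p_{A_2}\le1-p_1$. So the number $X$ of balls in $A_1$ has variance $\sigma^2\in[\kappa/4,\kappa]$. By the Berry–Esseen theorem, $K$ can be chosen so that $\sigma\ge1$ and each of the events $X\ge EX+\sigma$ and $X\le EX-\sigma$ has chance at least $1/10$.

Put $G_1=G$ and $G_2=H$. Comparing each box with its predecessor, Lemma 2.2(a) gives $\Gamma\le2\Gamma_{A_1}(k)$ and $\Gamma_*(k)\le2\Gamma_{A_2}(k)$. Hence $G_i\le8\Gamma_{A_i}(k)$ by (2.4).

Fix $i$. Let $f_i(n)$ be the chance of $U_i$ given that $A_i$ receives $n$ balls, and put $s=\lceil kp_{A_i}\rceil$. The claim is that the capacities in $A_i$ can be chosen so that

$$f_i(s-1)\ge1/28,\qquad f_i(s)\le(1-cG_i/\kappa)\,f_i(s-1). \tag{5.3}$$

Let $\bar p$ be the largest of the conditional probabilities $p_j/p_{A_i}$, $j\in A_i$.

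*Case 1: $\bar p\le1/2$.* Here $s\le2\kappa$. For $i=2$ this follows from $s\le\kappa+1$, and for $i=1$ from $p_1\le1/2$. Use the capacities of Lemma 5.1. By Lemma 4.1(b),
$$f_i(s-1)\ge f_i(s)\Big[1+\frac{a(s)}{6s}\Big].$$
Also $s\ge a(s)\ge\Gamma_{A_i}(k)/5\ge G_i/40$, by Lemmas 2.3 and 2.2(a). This proves (5.3).

*Case 2: $\bar p>1/2$.* Let $Z$ be binomial $(s-1,\bar p)$. Its variance is at most $kp_{A_i}(1-\bar p)\le\kappa$. With chance at least $1/4$, the variable $Z$ is both at or above its median and within $2\sqrt\kappa$ of its mean. So some integer $x$ has $P(Z\le x)\ge1/2$ and $P(Z=x)\ge c/\sqrt\kappa$. Give capacity $x$ to the largest box of $A_i$, and infinite capacity to the rest. Then $f_i(s-1)\ge1/2$, and
$$f_i(s-1)-f_i(s)=\bar p\,P(Z=x)\ge c/\sqrt\kappa.$$
Since $G_i\le\sqrt{2\kappa}$, this proves (5.3) again.

By Lemma 2.6, $f_i$ is log-concave, so the second inequality in (5.3) persists at all later steps. With $w=\lfloor\sigma\rfloor$,
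$$D_i:=f_i(s-1)-f_i(s-1+w)\ge\frac{1-e^{-cwG_i/\kappa}}{28}\ge\frac{cG_i}{\sqrt\kappa}.$$
The last step again uses $G_i\le\sqrt{2\kappa}$. Both $s-1$ and $s-1+w$ lie within $\sigma$ of $kp_{A_i}$.

Given $X$, the events $U_1$ and $U_2$ are independent. So, if $X'$ is an independent copy of $X$, the quantity to be estimated equals
$$E\big\{[f_1(X')-f_1(X)]\,[f_2(k-X)-f_2(k-X')];\ X>X'\big\}.$$
Both factors are nonnegative on $\{X>X'\}$. They are at least $D_1$ and $D_2$ when $X\ge EX+\sigma$ and $X'\le EX-\sigma$. The expectation is therefore at least $D_1D_2/100$. ∎

*Proof of the lower bounds in 1.4 and 1.5.* Suppose $\kappa<K$. Take $x_1=k-1$ and $x_j=0$ for $2\le j\le n$, and let $n\to\infty$. The multinomial chance of no overflow tends to 0. Since $p_j\le1/2$ for $j\ge2$,
$$Q\ge(1-e^{-\kappa})e^{-2\kappa}\ge c\kappa\ge cGH/\kappa .$$
The Poisson chance of no overflow is at least $P(S<k)e^{-K}\ge(1/2-1/e)e^{-K}$, while $\Gamma^2\le k$. This settles both theorems for $\kappa<K$.

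Suppose $\kappa\ge K$, and take the capacities of Proposition 5.2. Mallows' inequality within each group gives $Q\ge P(U_1)P(U_2)$. Hence $\Delta\ge cGH/\kappa$, and Theorem 1.4 is proved.

For Poisson counts, $U_1$ and $U_2$ are independent. Comparing the chances of $U_1$, $U_2$ and $U_1\cap U_2$ in the two models gives
$$3\Delta_P\ge cGH/\kappa\ge cH^2/k.$$
Next, Barbour and Hall [1, Theorem 2] proved that $d_{TV}(N_1,Y_1)\ge\frac1{32}\min(p_1,kp_1^2)$. The likelihood ratio of $N_1$ to $Y_1$ is log-concave, so this distance is attained on an interval. It is therefore at most $2\Delta_P$. Finally, $\Gamma\le5H+\min(\mu_1,\sqrt{\mu_1})$, so
$$\Gamma^2/k\le50H^2/k+2\min(kp_1^2,p_1)\le C\Delta_P .\qquad∎$$

## 6. The constant

Assume in this section that $G\to\infty$ and $\mu_1/G^2\to0$. All error terms are uniform over the capacities and the indices.

Since $G^2\le k$, it follows that $k\to\infty$ and $p_1\to0$. Lemma 2.3 gives $\Gamma\approx G$. Lemma 2.2 then shows that $G^2/k\to0$, and that $F/G\to1$ in mean square.

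Choose $R=o(\sqrt k)$ so large that $k(1+\mu_1)/R^4=o(G^2/k)$. This is possible because $(1+\mu_1)/G^2\to0$, and it forces $R\to\infty$. The fourth moment bound (2.1) gives

$$\sum_jP(|\xi_j|>R)=o(G^2/k),\qquad \sum_jE\{|\xi_j|;\ |\xi_j|>R\}=o(G). \tag{6.1}$$

**Lemma 6.2.** *Let the $N'_j$ be Poisson with means $\mu_j$. Alternatively, let them be binomial $(n,\theta p_j)$, where $1\le\theta\le1/(1-2p_1)$ and $|n\theta-k|\le5R$. Then:*

(a) *$P(N'_j=m)=[1+o(1)]P(N_j=m)$ for $|m-\mu_j|\le R+1$;*

(b) *$\sum_j|P(N'_j>x_j)-q_j|=o(1+\lambda)$.*

*Proof.* In the binomial case,
$$P(N'_j=m)=\pi_{n\theta p_j}(m)\cdot\frac{\pi_{n(1-\theta p_j)}(n-m)}{\pi_n(n)} .$$
The quotient tends to 1 by Stirling's formula, since $n\approx k$, $\theta p_j\to0$ and $m-n\theta p_j=o(\sqrt k)$. With $y=n\theta/k-1=O(R/k)$,
$$\log\frac{\pi_{n\theta p_j}(m)}{\pi_{\mu_j}(m)}=(m-\mu_j)y+O(my^2)=O(R^2/k)=o(1).$$
This covers $N_j$ itself, so (a) follows in both cases.

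Next, $EN'_j=\mu_j+o(R)$, so (2.1) gives $\sum_jP(|N'_j-\mu_j|>R)=o(1)$. Together with (a) and (6.1), this gives (b). ∎

Put $b=\sum_jb_j$, with $b_j$ as in (4.2).

**Lemma 6.3.** $b\le G[\lambda+o(1+\lambda)]$.

*Proof.* Fix $\eta>0$, and let $t=(1+\eta)G$. By (2.5) and the independence of the $Y_j$,
$$b\le t\lambda+\sum_jE(Y_j-\mu_j-t)^+\le t\lambda+\frac{E(F-t)^+}{P(F\le t)}=t\lambda+o(G).$$
Now let $\eta\to0$. ∎

In particular, $e^{-\lambda/5}b=O(G)$ and $e^{-\lambda/5}b^2=O(G^2)$.

**Proposition 6.4.** *Uniformly over the capacities,*
$$\delta=\frac{Qb^2}{2k}+o(G^2/k).$$

*Proof.* Suppose some $x_j<\mu_j-R$. Then $\delta\le Q=o(G^2/k)$, and $Qb^2\le Q^{1/2}e^{-\lambda/2}b^2=o(G^2)$. So the assertion holds in that case.

Next, raise to infinity every capacity which exceeds $\mu_j+R$. By (6.1), this changes $\delta$ by $o(G^2/k)$, changes $Q$ by a factor $1+o(1)$, and changes $b$ by $o(G)$. Thus it may be assumed that every finite capacity $x_j$ is within $R$ of $\mu_j$.

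Call $m$ *central* for $j$ if $|m-\mu_j|\le R$. For other $m$, $\gamma_j(m)\le P(|\xi_j|>R)$. So the noncentral terms contribute $o(G^2/k)$ to (4.3). Summing the tail bounds on $\gamma_j(m)$ also gives

$$\sum_j\ \sum_{m\text{ noncentral}}\gamma_j(m)\le\sum_jE\{|\xi_j|;\ |\xi_j|>R\}=o(G). \tag{6.5}$$

For central $m$, Lemma 4.1(a), Lemma 6.2(a) and de Moivre's identity give
$$u_j(k-m-1)-u_j(k-m)=\frac{1+o(1)}{k}\sum_{i>j}b_i\,w_{ijm}.$$
The sum is over boxes of finite capacity. Here $w_{ijm}$ is the chance that no box $l>j$, $l\ne i$, overflows when $n=k-m-x_i-1$ balls are dropped with probabilities $\theta p_l$, where $\theta=1/(1-p_i-p_j)$. These $n$ and $\theta$ satisfy the conditions of Lemma 6.2.

In this last experiment, the number of balls tends to infinity and the largest probability tends to zero. By Mallows' inequality and Corollary 1.7(a), $w_{ijm}$ is at most the product of the corresponding marginal chances, and within $o(1)$ of it.

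Put $Q_{ij}=\prod_{l\ne i,j}(1-q_l)$. By Lemma 6.2(b), $Q_jw_{ijm}$ and $Q_{ij}$ differ by $o(1+\lambda)$, and both are $O(e^{-\lambda/2})$. Taking the geometric mean of these two bounds shows that they differ by $o(e^{-\lambda/5})$. Substitute in (4.3), and use (6.5) and Lemma 6.3:
$$k\delta=\sum_{j<i}b_jb_i\,Q_{ij}+o(G^2).$$

Finally, $0\le Q_{ij}-Q\le e^{2-\lambda}(q_i+q_j)$, and $\max_jb_j\le\sqrt{\mu_1}=o(G)$. So replacing $Q_{ij}$ by $Q$ costs at most $e^{2-\lambda}\lambda b\sqrt{\mu_1}=o(G^2)$. The diagonal term $Q\sum_jb_j^2\le e^{-\lambda}b\sqrt{\mu_1}$ is also $o(G^2)$. ∎

*Proof of 1.6.* By Lemma 6.3,
$$Qb^2\le e^{-\lambda}[\lambda+o(1+\lambda)]^2G^2\le[4e^{-2}+o(1)]G^2 .$$
With Proposition 6.4, this gives the upper estimate.

For the lower estimate, fix $0<\eta<1$ and put $t=(1-\eta)G$. Both $P(Y_j-\mu_j>t)$ and $P(\xi_j>t)$ are at most $\mu_1/t^2=o(1)$. Since $P(F\le t)\to0$, the sum of the Poisson chances tends to infinity. Choose a finite set of boxes over which this sum tends to 2. On that set let overflow mean $\xi_j>t$, and give the other boxes infinite capacity.

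By Lemma 6.2(b), $\lambda\to2$. Hence $Q\to e^{-2}$, and $b\ge t\lambda$. Proposition 6.4 gives $\delta\ge[2e^{-2}(1-\eta)^2+o(1)]G^2/k$. Let $\eta\to0$. ∎

*Note.* For $d$ equally likely boxes, the standard Poisson tail estimates show that $F/g\to1$ in probability, where $g=\sqrt{2(k/d)\log d}$ if $k/(d\log d)\to\infty$, and $g=\log d/\log\log d$ if $k=d$. In both cases $g^2/(1+\mu_1)\to\infty$. Lemma 2.2(d) then gives $\Gamma\approx g$, and Lemma 2.3 gives $G\approx g$. This yields (1.8).

## 7. An application

Adopt the notation and the labelling of boxes in [12], and put $\ell=\log(1/\varepsilon_n)$. Thus
$$V_{nj}=\alpha_{nj}Z_{nj}+\beta_{nj}\sqrt{2\ell},\qquad J=\{j:t_{nj}\in I\},$$
where $Z_{nj}=\xi_j/\sqrt{\mu_j}$. Freedman's condition (1.16) keeps the total probability of $J$ away from 1. His condition (1.17) requires each probability in $J$ to be small compared with a negative power of $\ell$.

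**Corollary 7.1.** *Theorem 1.24 of [12] remains true if its conditions (1.16) and (1.17) are deleted and its other hypotheses are kept.*

*Proof.* Normalize as in [12, (2.3)], so that $\alpha_n(t_n)=1$ and $\beta_n(t_n)=0$. Then $\alpha_\infty+\beta_\infty\le1$, with equality only at $t_\infty$, where $\beta_\infty=0$. So $\beta_\infty<1$ on the compact interval $I$. There are therefore positive $c_0$ and $C_0$ such that, for large $n$ and all $j\in J$,
$$\alpha_{nj}\le C_0,\qquad \beta_{nj}\le1-2c_0,\qquad \alpha_{nj}+\beta_{nj}\le1+o(1).$$

First, the conclusions hold for the Poisson counts. To see this, drop $k'=\lceil k/\varepsilon_n\rceil$ balls, with probabilities $\mu_j/k'$ on $J$ and the remaining mass in one box outside $J$. This array satisfies all of Freedman's hypotheses. By Proposition 3.1, its counts in $J$ are within $15\varepsilon_n$ of $(Y_j)_{j\in J}$ in total variation. In particular, $M^P/\sqrt{2\ell}\to1$ in probability.

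Call a box of $J$ *large* if $p_j>\ell^{-1/2}$. There are at most $\ell^{1/2}$ large boxes. For multinomial or Poisson counts, Chebyshev's inequality gives
$$P\{V_{nj}>(1-c_0)\sqrt{2\ell}\}=O(1/\ell).$$
So in both models, with chance tending to 1, no large box exceeds this level. The Poisson conclusions therefore hold when the maximum is taken over the remaining boxes.

For those boxes, Proposition 3.4 and Lemma 2.2(b) give
$$d_{TV}\big(T_2(N),T_2(Y)\big)\le30\big[2\ell^{-1/2}+(k^{-1}+3\ell^{-1/2})^{1/2}\big]\to0 .$$
This transfers both the joint limit law and the uniqueness of the maximum to the multinomial counts. Restoring the large boxes changes nothing, with chance tending to 1. ∎

**Corollary 7.2.** *Under the hypotheses of Corollary 7.1, suppose $J$ consists of $d$ boxes, each of probability $1/d$. Fix $x$, and let*
$$y_n=\alpha_n(t_n)w_n(x)+\beta_n(t_n)\sqrt{2\ell},\qquad \lambda_x=e^{-x/2}/(2\rho),$$
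*with $w_n$ and $\rho$ as in [12]. Then*
$$P(M^B\le y_n)-P(M\le y_n)\approx\lambda_x^2e^{-\lambda_x}\,\frac{\log d}{d}.$$
*When $\lambda_x=2$, this is asymptotic to $\Delta$.*

*Proof.* Here $d$ has order $1/\varepsilon_n$, and $\mu_1/\ell^3\to\infty$. So $G^2\approx2\mu_1\ell\approx2k(\log d)/d$, and §6 applies. Corollary 7.1 gives $P(M\le y_n)\to e^{-\lambda_x}$. Since $\Delta\to0$, also $Q\to e^{-\lambda_x}$.

Normalize as before, so that $y_n\approx\sqrt{2\ell}$. By the bounds on the coefficients in the last proof, $V_{nj}>y_n$ forces $\xi_j>[1-o(1)]G$, uniformly in $j$. Thus $\max_jq_j\to0$, and so $\lambda\to\lambda_x$. It also follows that $b\ge[1-o(1)]G\lambda$, and Lemma 6.3 gives $b\approx G\lambda_x$. Now use Proposition 6.4, and compare with (1.8). ∎
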